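# NEWTON STEP OF DIRECT PREFERENCE OPTIMIZATION: A SHORT PROOF OF QUADRATIC CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct preference optimization (DPO) fits the scores of responses to pairwise preferences, which form a comparison graph. Anonymous (2026) proved that the Newton step of DPO converges locally quadratically on every connected graph, with an explicit leading constant that is free of the condition number. That proof integrates the Hessian, perturbs its pseudoinverse, and constructs a weighted projection. We give a proof that needs none of these steps. Multiplying the Newton equation by the new error produces a scalar identity, and Taylor's theorem in one variable and the Cauchy–Schwarz inequality finish the argument. The resulting estimate has the same leading constant and is stronger: it holds at every point, requires no connectivity, and has an explicit remainder with absolute constants.

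## 1 INTRODUCTION

Pairwise preferences are a standard source of supervision for large language models. DPO (Rafailov et al., 2023) learns from them by minimizing a Bradley–Terry loss (Bradley & Terry, 1952), in which the policy itself supplies the score of each response. For a fixed prompt, this loss is a weighted sum over the edges of a comparison graph, and gradient descent slows down when the graph is ill-conditioned.

To address this, Anonymous (2026) proposed a preconditioned method based on the Newton direction. Its main convergence result, Theorem 6.1 there, bounds the error after one Newton step. Up to a cubic remainder, the error is multiplied by at most $c_\star\delta$. Here $\delta$ is the largest error of a reward difference, and $c_\star\le\frac12$ measures how far the optimal preference probabilities are from $\frac12$.

The original proof solves the Newton equation for the new error, and much of it is then spent on the resulting pseudoinverse. However, the theorem only asks for the size of this error in a Hessian seminorm. That size can be read from the equation without solving it.

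**Contributions.** Firstly, we prove a one-step estimate at an arbitrary point (Theorem 4.1) and deduce the theorem of Anonymous (2026) in full. The proof uses no auxiliary lemma and no cited result.

Secondly, the explicit remainder yields an explicit region of quadratic convergence for the iterates (Proposition 4.2).

Finally, we show that the leading constant cannot be replaced by a smaller function of $c_\star$ (Proposition 4.3).

## 2 RELATED WORK

The ingredients of our proof are standard, and we indicate their origins below.

**Direct preference optimization.** The closest work is Anonymous (2026), which contains the theorem and the only earlier proof with the constant $c_\star$ that we know of. We adopt its notation and its idea of tracking the error of each comparison. Shi et al. (2025) obtained quadratic convergence on the complete graph by designing samplers. They expanded the logistic function around the current reward difference with a Lagrange remainder, and we use the same expansion. On general graphs, Han et al. (2026) analyzed one Newton step from the true Bradley–Terry scores in order to bound the statistical error of the maximum likelihood estimator.

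**Newton methods for logistic losses.** The textbook analysis (Nocedal & Wright, 2006) gives a constant involving the norm of the inverse Hessian. Bach (2010) observed that the third derivative of the logistic loss is dominated by the second, a property developed further by Sun & Tran-Dinh (2019) and Doikov (2023). We use its scalar form. Proposition 1 of Bach (2010) bounds the linearization error of the gradient against a test vector, and is the nearest precedent of our estimate. Applied to DPO, it gives the leading factor $\beta\|u-u^\star\|/\sqrt2$ in the notation below. This factor is at least $\delta/2$, so it does not recover $c_\star\delta$.

Testing an optimality condition against the error is also a classical device. For instance, it underlies the nonexpansiveness used in the analysis of proximal Newton methods (Lee et al., 2014). For logistic losses, it reflects the fact that a Newton step is a weighted least-squares fit (Nelder & Wedderburn, 1972).

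## 3 PRELIMINARIES: DPO AND THE NEWTON STEP

Consider $K$ responses to one prompt, with scores $u\in\mathbb R^K$. Let $\mathcal E$ be a nonempty set of ordered pairs $e=(w,l)$ of distinct responses, each with a weight $n_e>0$. These pairs are the edges of the comparison graph. Given $\beta>0$, define the linear forms $m_e(v)=\beta(v_w-v_l)$ and the loss

$$\mathcal L(u)=-\sum_{e\in\mathcal E}n_e\log\sigma(m_e(u)),\qquad \sigma(s)=\frac1{1+\mathrm e^{-s}}.$$

The logistic function satisfies

$$0<\sigma'=\sigma(1-\sigma)\le\tfrac14,\qquad \sigma''=(1-2\sigma)\,\sigma'. \tag{1}$$

In particular, $\sigma$ is $\frac14$-Lipschitz and $\log\sigma'$ is $1$-Lipschitz. For all $v,h\in\mathbb R^K$, the chain rule gives

$$
\begin{aligned}
v^\top\nabla\mathcal L(u)&=\sum_e n_e\,[\sigma(m_e(u))-1]\,m_e(v),\\
v^\top\nabla^2\mathcal L(u)\,h&=\sum_e n_e\,\sigma'(m_e(u))\,m_e(v)\,m_e(h).
\end{aligned}\tag{2}
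$$

The Newton iterate is $u^+=u-(\nabla^2\mathcal L(u))^\dagger\nabla\mathcal L(u)$, where $\dagger$ denotes the pseudoinverse. By (2), a vector $v$ in the kernel of the Hessian has $m_e(v)=0$ for all $e$, and is therefore orthogonal to the gradient. Hence the gradient lies in the range of the symmetric Hessian, and

$$\nabla^2\mathcal L(u)(u^+-u)=-\nabla\mathcal L(u). \tag{3}$$

Throughout, $u^\star$ is a point with $\nabla\mathcal L(u^\star)=0$, and $\|\cdot\|$ is the Euclidean norm. We write $m_e^\star=m_e(u^\star)$ and

$$\Delta_e=m_e(u-u^\star),\qquad \delta=\max_e|\Delta_e|,\qquad c_\star=\max_e\big|\sigma(m_e^\star)-\tfrac12\big|\le\tfrac12 .$$

Errors are measured in the seminorm defined by

$$\|v\|_\star^2=v^\top\nabla^2\mathcal L(u^\star)\,v=\sum_e n_e\,\sigma'(m_e^\star)\,m_e(v)^2 .$$

The result to be proved is the following.

**Theorem 3.1** (Anonymous, 2026, Theorem 6.1)**.** *Suppose that the comparison graph is connected. Then, for all $u$ in some open neighborhood $\mathcal U$ of $u^\star$,*

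$$\|u^+-u^\star\|_\star\le c_\star\,\delta\,\|u-u^\star\|_\star+O(\|u-u^\star\|^3).$$

## 4 ACCELERATION OF DPO: A DIRECT ESTIMATE

### 4.1 One Newton step

**Theorem 4.1** (One-step estimate)**.** *For every comparison graph and every $u\in\mathbb R^K$,*

$$\|u^+-u^\star\|_\star\le \mathrm e^{2\delta}\big(c_\star+\tfrac\delta4\big)\,\delta\,\|u-u^\star\|_\star. \tag{4}$$

*Proof.* Put $\Delta_e^+=m_e(u^+-u^\star)$. By (3) and $\nabla\mathcal L(u^\star)=0$,

$$\nabla^2\mathcal L(u)(u^+-u^\star)=\nabla\mathcal L(u^\star)-\nabla\mathcal L(u)+\nabla^2\mathcal L(u)(u-u^\star).$$

Multiply by $(u^+-u^\star)^\top$ and use (2). By Taylor's theorem, there are points $\xi_e$ between $m_e(u)$ and $m_e^\star$ such that

$$
\begin{aligned}
\sum_e n_e\,\sigma'(m_e(u))\,(\Delta_e^+)^2
&=\sum_e n_e\big[\sigma(m_e^\star)-\sigma(m_e(u))+\sigma'(m_e(u))\Delta_e\big]\Delta_e^+\\
&=\sum_e n_e\,\tfrac12\sigma''(\xi_e)\,\Delta_e^2\,\Delta_e^+ .
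\end{aligned}\tag{5}
$$

Both $m_e(u)$ and $\xi_e$ lie within $\delta$ of $m_e^\star$. Hence (1) and the two Lipschitz bounds give

$$\sigma'(m_e(u))\ge \mathrm e^{-\delta}\sigma'(m_e^\star),\qquad \tfrac12|\sigma''(\xi_e)|=\big|\tfrac12-\sigma(\xi_e)\big|\,\sigma'(\xi_e)\le\big(c_\star+\tfrac\delta4\big)\,\mathrm e^{\delta}\sigma'(m_e^\star).$$

Inserting these bounds and $\Delta_e^2\le\delta|\Delta_e|$ into (5) yields

$$\|u^+-u^\star\|_\star^2\le \mathrm e^{2\delta}\big(c_\star+\tfrac\delta4\big)\,\delta\sum_e n_e\,\sigma'(m_e^\star)\,|\Delta_e|\,|\Delta_e^+| .$$

By the Cauchy–Schwarz inequality, the sum is at most $\|u-u^\star\|_\star\|u^+-u^\star\|_\star$. If $\|u^+-u^\star\|_\star=0$, then (4) is trivial. Otherwise, dividing by it proves (4). □

*Proof of Theorem 3.1.* Take $\mathcal U=\{u:\delta<\frac14\}$. For $\delta\le\frac14$, convexity and $\mathrm e^{1/2}<\frac74$ give $\mathrm e^{2\delta}\le1+3\delta$, and $c_\star\le\frac12$ gives $(1+3\delta)(c_\star+\frac\delta4)\le c_\star+2\delta$. Thus (4) implies

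$$\|u^+-u^\star\|_\star\le c_\star\,\delta\,\|u-u^\star\|_\star+2\delta^2\,\|u-u^\star\|_\star\qquad\text{whenever }\delta\le\tfrac14. \tag{6}$$

Both $\delta$ and $\|u-u^\star\|_\star$ are $O(\|u-u^\star\|)$, so the last term is $O(\|u-u^\star\|^3)$. □

**Comparison with the earlier proof.** The table shows what replaces each step of Anonymous (2026, Sections A.1, D.1 and D.2).

| Earlier proof | Present proof |
|---|---|
| Determine the kernel of the Hessian from connectivity | Only the solvability (3) is needed |
| Integrate the Hessian along a segment and expand with a cubic remainder | One Lagrange remainder |
| Compare two Hessians in the semidefinite order, invert on a subspace, and perturb the pseudoinverse | Compare the numbers $\sigma'(m_e(u))$ and $\sigma'(m_e^\star)$ |
| Construct a matrix on the space of comparisons and prove that it is a weighted orthogonal projection | The Cauchy–Schwarz inequality |

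Both proofs use the Lipschitz bound on $\log\sigma'$. In the earlier one, the remainders pass through a pseudoinverse, and their dependence on the graph is left unspecified. In (6), the radius $\frac14$ and the coefficient $2$ are the same for all graphs, all weights and all $\beta$.

### 4.2 Convergence of the iterates and sharpness

The next two results are not needed for Theorem 3.1. The first iterates (6).

**Proposition 4.2.** *Let $u^{t+1}=(u^t)^+$, and set $a=\min_e n_e\sigma'(m_e^\star)$ and $r_t=\|u^t-u^\star\|_\star/\sqrt a$. If $r_0\le\frac14$, then $r_{t+1}\le r_t^2$ for all $t\ge0$, and hence $r_t\le4^{-2^t}$.*

*Proof.* See Section A.1. □

The second shows that the leading constant is attained.

**Proposition 4.3.** *For each $c\in[0,\frac12)$, there is a connected instance with $c_\star=c$ for which*

$$\frac{\|u^+-u^\star\|_\star}{\delta\,\|u-u^\star\|_\star}\longrightarrow c_\star\qquad\text{as }\delta\downarrow0 .$$

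*Proof.* See Section A.2. □

## 5 CONCLUSION AND PERSPECTIVE

The local quadratic convergence of the Newton step of DPO, with its sharp constant, follows from the scalar identity (5). The proof of Theorem 4.1 uses only the linearity of the forms $m_e$, so it applies unchanged to weighted logistic regression with any design matrix, provided a minimizer exists. Although (4) holds everywhere, it gives a contraction only for small $\delta$ and does not assert global convergence. A natural question is to determine the graphs on which a fixed bound on the initial $\delta$ already guarantees convergence.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4.1 contain the entire proof of the main theorem, and Section A proves the two propositions. The other theorem of Anonymous (2026), a random-walk representation, is independent of the convergence analysis and is recalled with a proof in Section B. No result relies on numerical experiments.

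## REFERENCES

Anonymous. Preconditioned direct preference optimization: Geometry and acceleration. Under review at ICLR 2027, 2026.

Francis Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Ralph Allan Bradley and Milton E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika*, 39(3/4):324–345, 1952.

Nikita Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742, 2023.

Ruijian Han, Yuanhang Luo, and Yiming Xu. Bradley–Terry model under general comparison graphs. arXiv:2610.06237, 2026.

Jason D. Lee, Yuekai Sun, and Michael A. Saunders. Proximal Newton-type methods for minimizing composite functions. *SIAM Journal on Optimization*, 24(3):1420–1443, 2014.

John A. Nelder and Robert W. M. Wedderburn. Generalized linear models. *Journal of the Royal Statistical Society, Series A*, 135(3):370–384, 1972.

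Jorge Nocedal and Stephen J. Wright. *Numerical Optimization*. Springer, 2nd edition, 2006.

Rafael Rafailov, Archit Sharma, Eric Mitchell, Stefano Ermon, Christopher D. Manning, and Chelsea Finn. Direct preference optimization: Your language model is secretly a reward model. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

Ruizhe Shi, Runlong Zhou, and Simon S. Du. The crucial role of samplers in online direct preference optimization. In *International Conference on Learning Representations*, 2025.

Tianxiao Sun and Quoc Tran-Dinh. Generalized self-concordant functions: A recipe for Newton-type methods. *Mathematical Programming*, 178:145–213, 2019.

Xiao-Ming Wu, Zhenguo Li, Anthony Man-Cho So, John Wright, and Shih-Fu Chang. Learning with partially absorbing random walks. In *Advances in Neural Information Processing Systems*, volume 25, pp. 3077–3085, 2012.

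## A PROOFS FOR THE ITERATES AND SHARPNESS

### A.1 Convergence of the iterates

The proof bounds $\delta$ by the seminorm of the error and then applies (6).

*Proof of Proposition 4.2.* At $u=u^t$, each comparison satisfies

$$a\Delta_e^2\le n_e\sigma'(m_e^\star)\Delta_e^2\le\|u^t-u^\star\|_\star^2,$$

so $\delta\le r_t$. If $r_t\le\frac14$, then (6) gives

$$r_{t+1}\le(c_\star+2\delta)\,\delta\,r_t\le r_t^2\le\tfrac14 .$$

The claim follows by induction. □

### A.2 Sharpness of the leading constant

With two responses, the Newton step reduces to a scalar iteration.

*Proof of Proposition 4.3.* Take $K=2$, $p=\frac12+c$, $n_{(1,2)}=p$ and $n_{(2,1)}=1-p$. As a function of $s=\beta(u_1-u_2)$, the loss has the derivative $\sigma(s)-p$. It is therefore stationary at the point $s^\star$ with $\sigma(s^\star)=p$, and $c_\star=c$. Moreover, $\delta=|s-s^\star|$ and $\|u-u^\star\|_\star=\sqrt{p(1-p)}\,|s-s^\star|$.

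Equation (3) reads $s^+=s-(\sigma(s)-p)/\sigma'(s)$. By Taylor's theorem, for some $\xi$ between $s$ and $s^\star$,

$$\frac{\|u^+-u^\star\|_\star}{\delta\,\|u-u^\star\|_\star}=\frac{|s^+-s^\star|}{(s-s^\star)^2}=\frac{|\sigma''(\xi)|}{2\sigma'(s)} .$$

By (1), this tends to $|\frac12-p|=c$ as $s\to s^\star$. □

## B RANDOM-WALK REPRESENTATION OF THE REGULARIZED DIRECTION

For completeness, we derive Theorem 5.1 of Anonymous (2026) from the absorption probabilities of a partially absorbing random walk (Wu et al., 2012). The argument is classical, and we claim no novelty for it.

Fix $u\in\mathbb R^K$ and $\gamma>0$, and put $A=\gamma I+\nabla^2\mathcal L(u)$. By (2), the off-diagonal entries of $A$ are nonpositive and each row sums to $\gamma$. Consider the walk that, at a response $y$, stops with probability $\gamma/A_{yy}$ and moves to $z\ne y$ with probability $-A_{yz}/A_{yy}$. Let $\mathbf e_y$ be the $y$-th coordinate vector, and let $N=\sum_e n_e$.

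**Theorem B.1** (Anonymous, 2026, Theorem 5.1)**.** *Draw $e=(w,l)$ with probability $n_e/N$, and let $\widetilde w$ and $\widetilde l$ be the endpoints of independent walks started at $w$ and $l$. Then*

$$-A^{-1}\nabla\mathcal L(u)=\frac{\beta N}{\gamma}\,\mathbb E\Big[\big(1-\sigma(m_e(u))\big)\big(\mathbf e_{\widetilde w}-\mathbf e_{\widetilde l}\big)\Big].$$

*Proof.* Let $D$ be the diagonal part of $A$. The matrix $P=I-D^{-1}A$ of move probabilities is nonnegative with all row sums below one. Hence the walk stops almost surely, and the probability that a walk from $y$ stops at $z$ is the $(y,z)$ entry of

$$\gamma\sum_{k\ge0}P^kD^{-1}=\gamma(I-P)^{-1}D^{-1}=\gamma A^{-1}.$$

Since $A$ is symmetric, the endpoint $\widetilde y$ of that walk satisfies $\mathbb E[\mathbf e_{\widetilde y}]=\gamma A^{-1}\mathbf e_y$. By (2), we also have $-\nabla\mathcal L(u)=\beta N\,\mathbb E[(1-\sigma(m_e(u)))(\mathbf e_w-\mathbf e_l)]$. Multiplying this identity by $A^{-1}$ proves the claim. □
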